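# Tree-Structured Causal Models on Mixed Data: Exact Identifiability and Learning without an In-Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tree-structured causal model, the distribution of each variable is selected by a partition of the values of its parents. We determine exactly what observational data reveal about such a model, for arbitrary finite partitions and for mixtures of numerical and categorical variables. The mechanisms of the numerical variables are always identifiable. For almost all categorical parameters, the smallest models of the distribution are exactly those obtained from the true one by a local move, the reversal of a covered edge. We then show that this equivalence class can be learned efficiently. Suppose that the $d$ mechanisms are decision trees of depth $D$ over a known finite set of splits, and that their leaf probabilities are bounded below and slightly perturbed at random. Our algorithm recovers the graph and all leaves, up to equivalence, in time $D^{O(D)}\mathrm{poly}(d)$. For logarithmic depth, where a variable can have polynomially many parents, it can be run in time $d^{O(\sqrt{\log\log d})}$. It needs no causal order, degree bound or faithfulness assumption.

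## 1 Introduction

A causal discovery method has to answer two questions: which features of the causal graph are determined by the observational distribution, and how they can be computed from a sample. Both answers depend on the class of mechanisms.

For data of mixed types, Qin, Wang and Zhou [1] proposed the Tree-Structured Causal Model (TSCM), in which a mechanism first partitions the values of the parents. They observed that differences between variable types can reveal causal directions. Their identifiability conditions are only sufficient, and for two continuous variables they require differentiable mechanisms, which excludes ordinary trees. Their search procedure is greedy and has no recovery guarantee.

The computational question is especially difficult for trees. A tree of depth $D$ can read $2^D-1$ variables, so conditioning on a whole parent set has doubly exponential cost in $D$. Enumerating root-to-leaf paths costs $d^{\Theta(D)}$. This appears unavoidable in the worst case, because a noisy parity of $D$ bits is such a tree, and the best known algorithms for finding it take time $d^{\Omega(D)}$ [2].

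In this paper, we address both questions for TSCMs in which the parents act only through the partition. We make three contributions.

1. We characterize identifiability completely (Thm. 4.1). The result allows arbitrary finite measurable partitions and nonparametric leaf distributions for numerical variables.
2. We give an algorithm that recovers the equivalence class in the smoothed model, in a time whose exponent in $d$ does not depend on the depth or on any degree (Thm. 5.1).
3. We prove that, in any Bayesian network with probabilities bounded below, few conjunctions can be close to a low-dimensional subspace (Prop. 5.1). This replaces the orthogonality on which tree learning under product distributions relies.

## 2 Related Work

For unrestricted Bayesian networks, Chickering [3] proved that two DAGs are equivalent exactly when they are joined by covered edge reversals. Thm. 4.1 extends this to partition mechanisms and mixed types. Its proof uses arc reversal [4], which Cheuk and Boutilier [5] adapted to trees for inference.

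Networks with tree mechanisms go back to [6, 7]. Görgen and Smith [8] describe equivalence of staged trees by operators on the event tree, whose size is exponential in $d$. Pensar et al. [9] and Duarte and Solus [10] give criteria for subclasses through collections of context-specific DAGs. These results concern finite variables. Cai et al. [11] orient a categorical pair when the mechanism merges values of the cause. Mishra and Mitra [12] treat mixed types under linear parametric mechanisms. Our treatment of numerical variables develops the cardinality argument of [1].

Smoothed analysis [13] has made several supervised problems tractable. Examples are trees under perturbed product distributions [14], sparse polynomials with perturbed coefficients under the uniform distribution [15], and juntas under smoothed Markov random fields of logarithmic degree [16]. Heidari and Khardon [17] learn trees under certain Bayesian networks using membership queries. In our setting no variable is designated as the label, the degrees are unbounded, and only samples are available.

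We borrow recursive elimination of removable variables from [18], the growth of product features from [19], ridge leverage scores from [20], and the use of noise to control adaptivity from [21]. The telescoping entropy argument in Prop. 5.1 is modeled on Nayak [22].

## 3 Model Definition

Let $X_i$ take values in $\mathcal X_i$, equipped with Lebesgue or counting measure, and let $\mathcal X=\prod_{i\le d}\mathcal X_i$. We identify sets that differ by a null set. Each variable is declared *numerical* or *categorical*, and in the second case $2\le|\mathcal X_i|<\infty$.

**Definition 3.1.** (Structure) *A structure $\mathcal T$ assigns to each $i$ a finite measurable partition of $\mathcal X$ into non-null sets, the leaves of $i$. Write $\ell_i(x)$ for the leaf containing $x$, and draw $j\to i$ if $\ell_i$ depends on $x_j$. This graph must be acyclic.*

**Definition 3.2.** (Model) *A parameter vector $\theta$ gives each leaf $R$ of $i$ a positive density $\theta_{i,R}$ on $\mathcal X_i$. It generates the density*
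$$p(x)=\prod_i\theta_{i,\ell_i(x)}(x_i).$$
*The pair $(\mathcal T,\theta)$ is a model if different leaves of a variable have different densities and Cond. 3.1 holds.*

**Condition 3.1.** *For a numerical variable, the ratio of two different leaf densities is not almost everywhere equal to a function with finitely many values.*

The condition is automatic for positive continuous densities on an interval, since a continuous ratio with finitely many values is constant. It also holds for Poisson leaves and for integer shifts of a discrete Gaussian. A variable with finite range is treated as categorical.

Def. 3.2 contains the positive categorical mechanisms of [1], and their continuous additive mechanisms with constant leaf functions and positive continuous noise density. It also lets the noise change between leaves.

## 4 Identifiability

A distribution of categorical variables can be factorized in any order if the partitions are fine enough [1, Prop. 4.1]. Identifiability must therefore refer to the smallest models.

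**Definition 4.1.** (Dimension and genericity) *The free parameters of a categorical leaf are the probabilities of all values but the last. Their total number is $\dim\mathcal T$. A model is generic if they are algebraically independent over $\mathbb Q$.*

Almost every choice is generic. Nothing further is required of the numerical variables.

**Definition 4.2.** (Covered edge) *An edge $i\to h$ between categorical variables is covered if it is the only directed path from $i$ to $h$, and every leaf of $h$ that depends on $x_i$ equals $R\cap\{x_i=a\}$ for a leaf $R$ of $i$ and a value $a$. Such an $R$ is called shared. To reverse the edge, for each shared $R$, merge the leaves $R\cap\{x_i=a\}$ of $h$ into $R$, and split the leaf $R$ of $i$ into the sets $R\cap\{x_h=z\}$. Write $\mathcal T\sim\mathcal T'$ if covered reversals lead from $\mathcal T$ to $\mathcal T'$.*

**Proposition 4.1.** *A covered reversal yields a structure in which only that edge has changed direction, and the new edge is covered. There is a bijection between the parameter vectors that preserves the distribution and is rational over $\mathbb Q$ in both directions. Dimension and genericity are preserved.*

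These moves are the only ambiguity.

**Theorem 4.1.** *Let the models $(\mathcal T,\theta)$ and $(\mathcal T',\theta')$ generate the same distribution.*

*(a) Every numerical variable has the same leaves and leaf densities in both models.*

*(b) If $(\mathcal T,\theta)$ is generic, then $\dim\mathcal T'\ge\dim\mathcal T$, with equality if and only if $\mathcal T'\sim\mathcal T$.*

**Corollary 4.1.** *For a generic model, all models of its distribution with least dimension have the true skeleton and the true direction of every edge incident to a numerical variable. They all have the true DAG if and only if $\mathcal T$ has no covered edge.*

**Corollary 4.2.** *Two structures on categorical variables generate the same family of distributions if and only if $\mathcal T\sim\mathcal T'$.*

**Remark 4.1.** *For full probability tables, Cor. 4.2 is Chickering's theorem. In general, $\sim$ is neither finer nor coarser than Markov equivalence. An isolated edge is not covered if the child merges two values of the parent. In the other direction, suppose that $i$ reads $j$ only when a binary switch is $0$, and $h$ reads $i$ only when it is $1$. If all variables are binary and there are no further splits, then $i\to h$ is covered, and reversing it creates the collider $j\to i\leftarrow h$.*

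## 5 Proposed Method

For computation, we assume that the cut points of each numerical variable come from a known finite set. We bin that variable strictly more finely than these cuts. The binned variables follow the same structure, so from now on every $\mathcal X_j$ is finite, with between $2$ and $q$ states.

A *box* is a product $C=\prod_jC_j$ of nonempty sets. Let $\mathrm{var}(C)=\{j:C_j\ne\mathcal X_j\}$, call $|\mathrm{var}(C)|$ the *order* of $C$, and let $C^{-j}$ be $C$ with the constraint on $j$ dropped. A box is *admissible* if its order is at most $D$ and $|C_j|\ge2$ for every numerical $j$. A *tree* is obtained from $\mathcal X$ by repeatedly splitting a box, along one coordinate, into two admissible boxes. This includes all decision trees of depth $D$ on the permitted cuts.

**Condition 5.1.** *An adversary chooses a structure $\mathcal T$ whose partitions are the leaf sets of trees, and leaf probabilities that are all at least $2c$. In each leaf, the probability of every state but the last is then perturbed by an independent uniform variable on $[-\sigma,\sigma]$, where $0<\sigma\le c^2$. The last state absorbs the change. The distributions inside bins are arbitrary.*

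We treat $c$ as a constant, and all $O(\cdot)$ terms depend only on $c$. Note that $q\le1/(2c)$. Put $\Gamma=2^Dd/(\sigma\delta)$, where $D\ge1$ and $\delta\in(0,1)$.

**Theorem 5.1.** *Under Cond. 5.1, for every integer $r\ge1$, Alg. 1 uses $D^{O(D/r)}\,\Gamma^{O(r)}$ observations and arithmetic operations. With probability at least $1-\delta$ over the perturbation, the data and its own randomness, it returns a structure $\hat{\mathcal T}\sim\mathcal T$.*

Taking $r=1$ gives $D^{O(D)}\mathrm{poly}(d/\sigma\delta)$. If $D=O(\log d)$ and $\sigma\delta\ge d^{-O(1)}$, then $r=\lceil\sqrt{\log\log d}\rceil$ gives $d^{O(\sqrt{\log\log d})}$. By Prop. 4.1, no method can determine more than the class of $\mathcal T$.

The algorithm keeps a set $W$ of remaining variables and decides in three phases whether $i\in W$ can be removed. Let $L=\lceil a_0r\log\Gamma\rceil$ for a large constant $a_0$, and set
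$$S=2\lceil qD/r\rceil+\lceil 8L/\log L\rceil,\qquad \lambda_s=e^{-7L}L^{-3s},\qquad \tau_s=L\lambda_s .$$
Let $M$ be the bound of Prop. 5.1 below for $m=\lceil3Se^L/\tau_S^2\rceil$, rounded up. Let $\rho=1/(M\tau_S^2)$, and let $n$ be a sufficiently large fixed power of $\lceil Me^L/\lambda_S\rceil$.

**Phase 1.** *Listing boxes.* Start with $\mathcal L=\{\mathcal X\}$. In round $s=1,\dots,S$, the *candidates* are the admissible boxes over $W\setminus i$ obtained from a member of $\mathcal L$ by shrinking at most $r$ coordinates. Draw $n$ fresh observations, with empirical inner product $\langle\cdot,\cdot\rangle_n$. For each observation draw a sign $z\in\{\pm1\}$ with mean $\beta_s\mathbb I\{X_i\text{ is in its first state}\}$, where $\beta_s=1/(\lambda_s\sqrt n)\le1/2$. Put
$$\hat u_C=\mathbb I_C/\|\mathbb I_C\|_n,\qquad \hat K=\rho\sum_{C\text{ candidate}}\hat u_C\otimes\hat u_C,\qquad w_C=(I+\hat K)^{-1}\hat u_C,$$
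with $\hat u_C=0$ if $C$ contains no observation. Add to $\mathcal L$ the $M$ candidates of smallest *leverage* $\langle w_C,\hat u_C\rangle_n$ and the $M$ of largest absolute *score* $\langle w_C,z\rangle_n/\beta_s$.

The other phases use *tests*. A test consists of two variables $j,l$, states $a\ne a'$ of $j$ and $b\ne b'$ of $l$, and a box $B$ of order at most $D$ that constrains neither variable. Its value is
$$\Delta=P_{ab}P_{a'b'}-P_{ab'}P_{a'b},\qquad P_{ab}=P(B,X_j=a,X_l=b).$$
We estimate $\Delta$ from fresh data with error below $\varepsilon/2$, and declare it zero if the estimate has absolute value at most $\varepsilon/2$. Here $1/\varepsilon$ is a sufficiently large fixed power of $n$. A test is *null* if $\Delta=0$ for all parameter vectors.

**Phase 2.** *Assembling a tree.* The *purity tests* of $C\in\mathcal L$ are the tests of $j$ and $i$ in $C^{-j}$, for all $j\in W\setminus i$, $a,a'\in C_j$ and $b,b'\in\mathcal X_i$. By dynamic programming over $\mathcal L$, find a tree with fewest leaves such that all its boxes are in $\mathcal L$ and all purity tests of its leaves are declared zero. Reject $i$ if there is none.

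**Phase 3.** *Checking the direction.* For each leaf $C$ of this tree and each box $B\supseteq C$, run the following *direction tests*. Here $j,l\in\mathrm{var}(C)\setminus\mathrm{var}(B)$ are distinct, $a\in C_j$ and $a'\notin C_j$.

- (α) Test $j$ and $i$ in $B$, for all $b\ne b'$.
- (β) Test $j$ and $l$ in $B\cap\{x_i=z\}$, for all $z\in\mathcal X_i$, $b\in C_l$ and $b'\notin C_l$.

Accept $i$ if none of them is declared zero.

**Algorithm 1** Structure learning by elimination

```
W ← {1, …, d}
while W is nonempty do
    for i ∈ W do run Phases 1–3 for (W, i) on fresh data
    i ← the smallest accepted index (stop if there is none)
    record the leaves found for i;  W ← W \ {i}
Output: the recorded partitions
```

Three propositions explain why this works. For a box $C$, let $u_C=\mathbb I_C/\sqrt{P(C)}$.

**Proposition 5.1.** *Suppose that $P(X_j=a\mid X_{<j})\ge c$ for all $j$ and $a$, in some ordering of the variables. For every subspace $V\subseteq L^2(P)$ of dimension at most $m$, where $m\ge1$, at most $2^{O(D)}m^{4/c}$ boxes of order at most $D$ satisfy $\mathrm{dist}(u_C,V)^2\le c/4$.*

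Hence few candidates have small leverage, and Phase 1 keeps all of them. A true box with large leverage has a score that moves with the perturbation. The difficulty is that the candidates themselves depend on the perturbation. The decreasing noise levels $\lambda_s$ control this dependence.

A set is *ancestral* if it contains the parents of its members. Call $i\in W$ *removable* if both $W$ and $W\setminus i$ are ancestral in some $\mathcal S\sim\mathcal T$.

**Proposition 5.2.** *Fix $\mathcal S\sim\mathcal T$ in which $W$ and $W\setminus i$ are ancestral, and fix a tree for the leaves of $i$ in $\mathcal S$. Each box of this tree is in the final list with probability at least $1-e^{-L}$.*

Call a box over $W\setminus i$ *pure* if $P(X_i\mid X_{W\setminus i})$ is constant on it for all parameter vectors.

**Proposition 5.3.** *Let $W$ be ancestral in $\mathcal S\sim\mathcal T$. Suppose that some tree has pure leaves and that none of their direction tests is null. Then covered reversals inside $W$ turn $\mathcal S$ into a structure in which $i$ has no child in $W$.*

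## 6 Conclusion

Covered reversals account for all the generic ambiguity in tree-structured causal models. After a small perturbation, the resulting class can be learned in time that is fixed-parameter tractable in the depth.

The results do not cover leaf functions that vary with the parents inside a leaf. Unlike Thm. 4.1, the algorithm needs a known finite set of cuts. Its exponents depend on $c$ and are too large for practical use. Polynomial time at logarithmic depth is not established here.

## A Proofs

Write $x^a$ for $x$ with $x_i$ set to $a$. Then
$$\frac{p(x^a)}{p(x^b)}=\frac{\theta_{i,\ell_i(x)}(a)}{\theta_{i,\ell_i(x)}(b)}\prod_{h:\,i\to h}\frac{\theta_{h,\ell_h(x^a)}(x_h)}{\theta_{h,\ell_h(x^b)}(x_h)}.\tag{A.1}$$

We use two facts repeatedly.

- For finite variables, the entries $\theta_{j,R}(a)$ are pairwise non-proportional polynomials of degree one in the free parameters. By *unique factorization*, two Laurent monomials in them that agree identically, or at a generic point, have the same exponents.
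- The *first child* $h$ of $i$, in a topological order, has no parent that is a proper descendant of $i$. In particular, $i\to h$ is the only directed path from $i$ to $h$.

### A.1 Identifiability

*Proof of Prop. 4.1.* Let $R\cap\{x_i=a\}$ be a leaf of $h$, let $x\in R$, and let $b\ne a$. The leaf containing $x^b$ misses $x^a$, so it depends on $x_i$ and equals $R\cap\{x_i=b\}$. Thus the reversal is well defined. It changes no dependence on a third variable. It creates no cycle, since there is no other path from $i$ to $h$. The new edge is covered, with the same shared sets.

On a shared $R$, both structures parametrize an arbitrary positive joint law of $(X_i,X_h)$, and Bayes' rule converts one parametrization into the other. All other parameters stay fixed. □

**Lemma A.1.** *In Thm. 4.1, if $i$ has no child in $\mathcal T'$, then every edge $i\to h$ of $\mathcal T$ joins two categorical variables.*

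*Proof.* Suppose that $h$ is numerical. By Fubini's theorem, we can fix $a,b$ and the coordinates other than $i,h$ so that $\ell_h(x^a)\ne\ell_h(x^b)$, and so that (A.1) has the same value in both models for almost all $x_h$. In $\mathcal T'$ this value is a finite-valued function of $x_h$. In $\mathcal T$, so is every factor except that of $h$. The factor of $h$ is therefore finite-valued too, contrary to Cond. 3.1.

Now suppose that $i$ is numerical. Let $h$ be its first child and $U$ its set of non-descendants. For almost every $x_U$ and almost all values of the descendants, the conditional density of $X_i$ given the rest is $\theta_{i,\ell_i(x_U)}$ times a finite-valued function. These conditional densities are leaf densities of $\mathcal T'$, so for fixed $x_U$ they coincide by Cond. 3.1. Hence $X_i$ and $X_h$ are independent given $X_U$. Since different leaves of $h$ have different densities, $\ell_h$ does not depend on $x_i$, a contradiction. □

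*Proof of Thm. 4.1.* Let $i$ have no child in $\mathcal T'$. Suppose that it has a first child $h$ in $\mathcal T$, and let $U$ be its set of non-descendants. By Lemma A.1, both $i$ and $h$ are categorical. Replace their mechanisms by $p(x_h\mid x_U)$ and $p(x_i\mid x_U,x_h)$, taking level sets as leaves. This gives a model of the same distribution in which $i$ has one child fewer. Its numerical mechanisms are unchanged, and its categorical parameters are rational functions over $\mathbb Q$ of the old ones.

Repeat until $i$ has no child. Its mechanism is then its conditional law given the rest in both models, so the two mechanisms agree. Delete $i$ and induct. This proves (a).

It also shows, using symmetry, that the categorical parameters of $\theta$ and $\theta'$ generate the same field. If $\theta$ is generic, this field has transcendence degree $\dim\mathcal T$. Hence $\dim\mathcal T'\ge\dim\mathcal T$, with equality exactly when $\theta'$ is generic.

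By Prop. 4.1, it remains to show that *if both models are generic, the edge $i\to h$ above is covered*. Every step of the induction is then a covered reversal.

Let $\kappa$ be the product of the categorical factors of $p$. By (a), it is the same in both models. For fixed numerical values, $\kappa$ is a distribution on the categorical variables. The numerical values matter only through the leaves they select for each categorical configuration. They thus fall into finitely many classes, and we discard the null classes.

Let $u,v$ denote joint values of all numerical variables and of the categorical non-descendants of $i$ in $\mathcal T$. Then
$$\kappa(x_i=a\mid u)=\theta_{i,\ell_i(u)}(a),\qquad\kappa(x_h=z\mid u,x_i=a)=\theta_{h,\ell_h(u,a)}(z).$$
Let $t(a)=(\theta'_{i,C}(a))_C$, where $C$ runs over the leaves of $i$ in $\mathcal T'$. Since $i$ has no child there,
$$\kappa(x_i=a\mid u)=A_u(t(a)),\qquad\kappa(x_i=a,x_h=z\mid u)=B_{u,z}(t(a)).$$
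Here $A_u$ and $B_{u,z}$ are linear forms with coefficients $\kappa(C\mid u)$ and $\kappa(C,x_h=z\mid u)$. These coefficients lie in the field generated by the other parameters of $\mathcal T'$. By genericity, any polynomial equation among these quantities holds identically in the free coordinates of $t$.

Fix $u$ such that $\ell_h(u,\cdot)$ is not constant, and put $R=\ell_i(u)$. We show that $\ell_h(u,a)=R\cap\{x_i=a\}$, which proves that the edge is covered.

*First inclusion.* The law of $x_h$ given $(u,x_i)$ varies with $x_i$, so some $B_{u,z}$ is not proportional to $A_u$. If $\ell_h(v,b)=\ell_h(u,a)$, then
$$B_{u,z}(t(a))\,A_v(t(b))=B_{v,z}(t(b))\,A_u(t(a)).$$
The irreducible polynomial $A_u(t(a))$ does not divide $B_{u,z}(t(a))$. Hence $A_v(t(b))=\gamma A_u(t(a))$ for a constant $\gamma\ne0$. Substituting the point mass at $a$ for every $\theta'_{i,C}$ gives $\gamma=\mathbb I\{b=a\}$. Thus $b=a$ and $A_v=A_u$. The law of $x_i$ is then the same at $u$ and $v$, so $\ell_i(v)=R$.

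*Second inclusion.* If $\ell_i(v)=R$, then $A_v(t(a))=A_u(t(a))$, so $A_v=A_u$. Some leaf $C$ therefore contains extensions of both $u$ and $v$, and (A.1) has the same value at these two extensions. Choose $b$ with $\ell_h(u,b)\ne\ell_h(u,a)$. Unique factorization in $\theta$, applied to the factor of $h$, gives $\ell_h(v,a)=\ell_h(u,a)$. □

*Proof of Cors. 4.1 and 4.2.* The first follows from Thm. 4.1 and Prop. 4.1. For the second, suppose that the families agree, and take a generic model on $\mathcal T$. Represent its distribution on $\mathcal T'$ and merge leaves with equal densities, obtaining $\mathcal T''$. Then $\dim\mathcal T\le\dim\mathcal T''\le\dim\mathcal T'$. By symmetry all three are equal, so $\mathcal T'=\mathcal T''\sim\mathcal T$. The converse is Prop. 4.1. □

### A.2 Boxes near a subspace

For a positive semidefinite operator $\Sigma$ of trace one, let $\mathsf S(\Sigma)$ be the Shannon entropy of its eigenvalues. We use Holevo's bound [23]. Let $\alpha$ be a random index of such operators, and let $\Pi_y$ be orthogonal projections summing to the identity. If $\Pr(Y=y\mid\alpha)=\mathrm{tr}(\Pi_y\Sigma_\alpha)$, then
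$$I(\alpha;Y)\le\mathsf S(\mathbb E\Sigma_\alpha)-\mathbb E\,\mathsf S(\Sigma_\alpha).$$

*Proof of Prop. 5.1.* At the cost of a factor $D+1$, consider $N$ such boxes of a common order $k$. Let $C$ be uniform among them, and let $\Sigma=\mathbb E\,u_C\otimes u_C$. This operator has rank at most $N$, and its $m$ largest eigenvalues sum to at least $1-c/4$. Hence
$$\mathsf S(\Sigma)\le\log2+\log m+(c/4)\log N.\tag{A.2}$$

Let $J_1>\dots>J_k$ be the coordinates constrained by $C$, and put $J_0=d+1$. Let $B_s$ be the box that keeps only the constraints on $J_1,\dots,J_s$. Given $C$, draw $X$ from $P_C=P(\cdot\mid C)$. Define
$$\pi_s=P(X_{J_s}\in C_{J_s}\mid B_{s-1},X_{<J_s}),\qquad\omega_s=-\log\Pr(J_s\mid B_{s-1}),$$
where $\Pr$ refers to the random choice of $C$. Call step $s$ *good* if $\pi_s\le1-c/2$.

*Good steps contribute to $\mathsf S(\Sigma)$.* Condition on $B_{s-1}=B$. Let $H_j$ be the space of functions $\mathbb I_B\,g(x_1,\dots,x_j)$. Let $Y_s$ equal $j$ with probability given by the squared norm of the projection of $u_C$ onto $H_j\ominus H_{j-1}$, where $H_{-1}=0$.

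We have $u_C\in H_{J_s}$. Its projection onto $H_{J_s-1}$ is obtained by replacing the indicator of $x_{J_s}\in C_{J_s}$ with $\pi_s$, and has squared norm $\mathbb E[\pi_s\mid C]$. Thus
$$\Pr(Y_s=J_s\mid C)=\mathbb E[1-\pi_s\mid C]\ge(c/2)\Pr(s\text{ good}\mid C).$$

If $J_s$ and $Y_s$ were independent given $B$, the mean of $\exp(\omega_s\mathbb I\{Y_s=J_s\})$ would be at most $2$. The variational formula for relative entropy therefore gives
$$I(J_s;Y_s\mid B_{s-1})\ge\mathbb E[\omega_s\mathbb I\{Y_s=J_s\}]-\log2.$$
Put $\Sigma_s=\mathbb E[u_C\otimes u_C\mid B_s]$. By Holevo's bound, the left side is at most $\mathbb E\,\mathsf S(\Sigma_{s-1})-\mathbb E\,\mathsf S(\Sigma_s)$. Summing over $s$ yields
$$\mathbb E\sum_{s\text{ good}}\omega_s\le(2/c)\big(\mathsf S(\Sigma)+D\log2\big).\tag{A.3}$$

*The other steps are cheap to describe.* Given $X$ and $B_{s-1}$, call $j<J_{s-1}$ *tilted* if $P(X_j\mid B_{s-1},X_{<j})$ and $P(X_j\mid X_{<j})$ are at total variation distance at least $c/2$. If step $s$ is not good, then $J_s$ is tilted, because $P(X_{J_s}\in C_{J_s}\mid X_{<J_s})\le1-c$.

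Let $k_s$ be the number of tilted $j$ with $J_s<j<J_{s-1}$. In this range, $P(X_j\mid B_{s-1},X_{<j})=P_C(X_j\mid X_{<j})$. Also $\mathrm{KL}(P_C\|P)=-\log P(C)\le D\log(1/c)$. The chain rule and Pinsker's inequality give
$$(c^2/2)\,\mathbb E\sum_sk_s\le D\log(1/c).$$

Given $X$, describe each step by one bit saying whether it is good, the index $J_s$, and $q$ bits for $C_{J_s}$. At a good step, the index costs $\omega_s$. At any other step, give its rank among the tilted indices, counted downward, in unary, using $k_s+1$ bits. Hence
$$H(C\mid X)\le O(D)+\mathbb E\sum_{s\text{ good}}\omega_s.$$
Finally, $I(C;X)\le\mathbb E\,\mathrm{KL}(P_C\|P)=O(D)$. Together with (A.2) and (A.3), this gives
$$\log N=H(C)\le O(D)+(2/c)\log m+\tfrac12\log N.\qquad\square$$

### A.3 Listing boxes

From here on Cond. 5.1 is in force. Every perturbed leaf probability is at least $c$, so a box of order $k$ has probability at least $c^k$. A tree thus has at most $c^{-D}$ leaves, and its paths have at most $qD$ splits.

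Every $\mathcal S\sim\mathcal T$ again consists of trees. Indeed, a reversal restricts the tree of $h$ to one value of $x_i$, and splits shared leaves, which have order less than $D$, along the categorical coordinate $h$. Equivalent structures generate the same distributions, so purity and nullity do not depend on the representative.

**Lemma A.2.** *Fix $\mathcal S\sim\mathcal T$, and let $\vartheta$ be the vector of free parameters, for all binned variables, of the perturbed distribution in $\mathcal S$. There is $\Lambda=\Gamma^{O(1)}$ such that $\mathrm{TV}(\vartheta,\vartheta+v)\le\Lambda\|v\|_1$ for every fixed $v$.*

*Proof.* Write $\vartheta=\Phi(\theta)$ and $\Psi=\Phi^{-1}$. Each coordinate of either map has the form $P(R,X_j=a)/P(R)$, where $P(R)\ge c^D$ on the cube of perturbed parameters. In either parametrization, the probability of an event is affine in the parameters of each variable and lies in $[0,1]$ on the closed parameter domain. Its first and second partial derivatives are therefore at most $2$ in absolute value. So those of $\Phi$ on the cube, and of $\Psi$ on its image, are $O(c^{-3D})$.

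Let $\varphi$ be smooth with $|\varphi|\le1$, and put $F=(\partial_k\Psi)\circ\Phi$. Integration by parts on the cube gives
$$|\mathbb E\,\partial_k\varphi(\vartheta)|=|\mathbb E\,F\cdot\nabla(\varphi\circ\Phi)|\le\sum_j\sup|F_j|/\sigma+\sup|\mathrm{div}\,F|\le\Gamma^{O(1)}.$$
Apply this to $\varphi(\cdot+tv)$ and integrate over $t\in[0,1]$. □

All leaf probabilities in $\mathcal S$ are at least $c^{D+1}$. We take $\Lambda\ge2c^{-D-1}$, so that $\vartheta+v$ is a valid parameter vector whenever $\Lambda\|v\|_1\le1$. We choose $a_0$ large enough that $e^L$ exceeds $\Lambda c^{-2D}$, $(d2^q)^r$ and $6d^2c^{-D}/\delta$, that $2^S\le e^{L/2}$, and that $L$ exceeds any required constant.

*Proof of Prop. 5.2.* Let $f(x)$ be the probability of the first state of $X_i$ in the leaf $\ell_i(x)$ of $\mathcal S$. The law of $X_{W\setminus i}$ does not depend on the parameters of $i$.

Choose boxes $\mathcal X=C_0,C_1,\dots,C_k$ on the path to the given box $C_k$, with $k\le\lceil qD/r\rceil$ and at most $r$ splits between neighbors. The *target* of a round is the first $C_t$ not yet listed. It is a candidate. The round *misses* if a target exists and is not added.

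*Step 1: what a miss requires.* There are at most $3SMe^L=e^{O(L\log L)}$ candidates. By Hoeffding's inequality, the following hold in round $s$ except with probability $e^{-3L}$.

1. Every score is within $\tau_s$ of $\langle w_C,f\rangle_n$. Since $\|w_C\|_n\le1$, each score fails with probability at most $2e^{-L^2/2}$.
2. The Gram matrix $\hat G$ of the $\hat u_C$ is within $c/16$, in operator norm, of the Gram matrix $G$ of the $u_C$.
3. In every round up to $s$, the frequency of each $C_t$ is within a factor $\sqrt2$ of $P(C_t)$.

The operator $K=\rho\sum_Cu_C\otimes u_C$ has trace at most $m$. Its eigenvectors with eigenvalue at least $1$ span a space $V$ of dimension at most $m$, and
$$\langle u_C,(I+K)^{-1}u_C\rangle\ge\mathrm{dist}(u_C,V)^2/2.$$
By Prop. 5.1, at most $M$ candidates have population leverage at most $c/8$. The population leverages form the diagonal of $G(I+\rho G)^{-1}$, and
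$$G(I+\rho G)^{-1}-\hat G(I+\rho\hat G)^{-1}=(I+\rho G)^{-1}(G-\hat G)(I+\rho\hat G)^{-1}.$$
So at most $M$ candidates have empirical leverage at most $c/16$, and all of them are added.

Next,
$$\sum_C\langle w_C,f\rangle_n^2=\rho^{-1}\langle f,\hat K(I+\hat K)^{-2}f\rangle_n\le1/(4\rho).$$
Fewer than $M$ candidates therefore have $|\langle w_C,f\rangle_n|>\tau_s$, and only these can have absolute score above $2\tau_s$. Hence every candidate with $|\langle w_C,f\rangle_n|>3\tau_s$ is added. A missed target $C$ must satisfy
$$\langle w_C,\hat u_C\rangle_n>c/16\qquad\text{and}\qquad|\langle w_C,f\rangle_n|\le3\tau_s.\tag{A.4}$$

*Step 2: a miss is unlikely given the past.* Let $H$ consist of the values of $X_{W\setminus i}$ in rounds up to $s$ and the signs in rounds before $s$. It determines the target and all $w_C$. Let $A$ be an event determined by $H$.

Fix $t$ and a power of two $\mu\in[c^D/2,1]$. Let $A'\subseteq A$ be the event that the target is $C=C_t$, its leverage exceeds $c/16$, its frequency in round $s$ lies in $(\mu/2,\mu]$, and its earlier frequencies are at most $2\mu$. Let $E$ be the set of pairs $(\vartheta,H)$ with $H\in A'$ and $|\langle w_C,f\rangle_n|\le3\tau_s$.

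Put $\eta=200\tau_s/(c\sqrt\mu)$. For $0\le j<L$, let $v_j$ add $j\eta$ to the first-state probability in every leaf of $i$ inside $C$. This replaces $f$ by $f+j\eta\mathbb I_C$, and $\Lambda\|v_j\|_1\le e^{-5L}$. On $A'$, consecutive shifts change $\langle w_C,f\rangle_n$ by more than $\eta\sqrt{\mu/2}\,c/16>6\tau_s$. So at most one $j$ has $(\vartheta+v_j,H)\in E$, and
$$\sum_{j<L}\Pr[(\vartheta+v_j,H)\in E]\le\Pr[A'].\tag{A.5}$$

Now compare the laws of $H$ under $\vartheta+v_j$ and under $\vartheta$. The values of $X_{W\setminus i}$ have the same law. Given these values, the signs are independent. A sign from round $s'$ contributes to the log-likelihood ratio only if its observation is in $C$, and then by at most $2\beta_{s'}L\eta$ in absolute value. When the frequency bounds of $A'$ hold, the squares of these bounds sum to at most
$$\sum_{s'<s}2\mu n\,(2\beta_{s'}L\eta)^2=O(L^4\lambda_s^2/\lambda_{s-1}^2)=O(L^{-2}).$$

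A log-likelihood ratio bounded by $\xi\le1$ in absolute value has mean at most $2\xi^2$. By Hoeffding's inequality, under $\vartheta+v_j$ the total log-likelihood ratio exceeds $1$ with probability $e^{-\Omega(L^2)}$. Applying Lemma A.2 and then this change of measure gives
$$\Pr[(\vartheta,H)\in E]\le e\,\Pr[(\vartheta+v_j,H)\in E]+2e^{-5L}.$$
Average over $j$ using (A.5), and sum over the $O(D^2)$ disjoint events $A'$. With Step 1 and (A.4), we obtain
$$\Pr[A\text{ and round }s\text{ misses}]\le(e/L)\Pr[A]+e^{-2L}.\tag{A.6}$$

*Step 3: few rounds miss.* Misses before round $s$ are determined by $H$. By (A.6) and induction, any given $g$ rounds all miss with probability at most $(e/L)^g+2e^{-2L}$. If $C_k$ is never listed, at least $S-k\ge S/2$ rounds miss. This has probability at most
$$2^S\big((e/L)^{S/2}+2e^{-2L}\big)\le L^{-S/4}+2e^{-3L/2}\le e^{-L}.\qquad\square$$

### A.4 Tests and elimination

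A test is *witnessed* in $\mathcal S$ if one of the following holds.

- (W1) Two points of $B$ that differ only in $x_j\in\{a,a'\}$ lie in different leaves of $l$, or the same holds with $(j,a,a')$ and $(l,b,b')$ exchanged.
- (W2) There are $h\in\mathrm{var}(B)$ and four points of $B$ that differ only in $(x_j,x_l)\in\{a,a'\}\times\{b,b'\}$, such that one point shares its leaf of $h$ with neither of its two neighbors.

**Lemma A.3.** *Fix $\mathcal S\sim\mathcal T$. Let a test be chosen using $n_0$ observations and independent randomness. The probability that it is witnessed in $\mathcal S$ and has $|\Delta|\le\varepsilon$ is at most $\Gamma^{O(1)}(1+n_0)\varepsilon^{1/4}$.*

*Proof.* We first change one mechanism so that $|\Delta|$ is large.

In case (W1), let $R$ be the leaf of the point with $x_j=a'$. It is a box that misses the other point, so $a\notin R_j$. Set $X_l=b$ on $R$ and $X_l=b'$ elsewhere.

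In case (W2), name the distinguished point $(a,b)$. Let $R$ and $Q$ be the leaves of $(a',b)$ and $(a,b')$, so that $a\notin R_j$ and $b\notin Q_l$. On $R\cup Q$, set $X_h$ to its common value at the four points. Elsewhere, set it to a state outside $B_h$.

In both cases $P_{ab}=0$ after the change. A configuration that obeys the new rule is at least as likely as before. The events defining $P_{a'b}$ and $P_{ab'}$ each contain a box of such configurations, of order at most $2D+2$. Hence $|\Delta|\ge c^{4D+4}$ after the change.

The value $\Delta$ is a polynomial of degree at most two in the parameters of the changed variable, of which there are at most $qc^{-D}$. We may assume $\varepsilon\le c^{4D+4}/2$. If $|\Delta(\vartheta)|\le\varepsilon$, Taylor's formula shows that a first or second partial derivative in these parameters is at least $2^{-O(D)}$ in absolute value. So for some $v$, a coordinate vector or a sum of two within this block, the quadratic $t\mapsto\Delta(\vartheta+tv)$ has a nonconstant coefficient of absolute value at least $\gamma=2^{-O(D)}$.

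Let $Z$ be the data and randomness that choose the test. For each of the $\Gamma^{O(1)}$ possible $v$, let $E_v$ be the set of $(\vartheta,Z)$ with $|\Delta(\vartheta)|\le\varepsilon$ and with such a coefficient along $v$. A quadratic with a coefficient of size $\gamma$ is at most $\varepsilon$ in absolute value on a subset of $[-1,1]$ of length $O(\sqrt{\varepsilon/\gamma})$. Hence, for each $(\vartheta,Z)$, the set of $t\in[0,1]$ with $(\vartheta+tv,Z)\in E_v$ has length $O(\sqrt{\varepsilon/\gamma})$.

Shifting $\vartheta$ by $tv$ changes the law of one observation by at most $2t$ in total variation. With Lemma A.2, this gives
$$\Pr[(\vartheta,Z)\in E_v]\le\Pr[(\vartheta+tv,Z)\in E_v]+2(\Lambda+n_0)t.$$
Average over $t\in[0,\varepsilon^{1/4}]$ and sum over $v$. □

**Lemma A.4.** *Let $W$ be ancestral in $\mathcal S\sim\mathcal T$. If $C$ is pure, all its purity tests are null. Otherwise, one of them is witnessed in $\mathcal S$.*

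*Proof.* The first claim is immediate. For the second, suppose that no purity test is witnessed. Take four points of $C$ that differ only in $(x_j,x_i)\in\{a,a'\}\times\{b,b'\}$. On these points, each factor of the law of $X_W$ depends on at most one of the two coordinates:

- For the factors of $i$ and $j$, this holds because (W1) fails.
- For $h\in\mathrm{var}(C)\setminus\{j\}$, (W2) fails, so each point shares its leaf with a neighbor. Since leaves are boxes, they cut the square into rows, into columns, or not at all.
- For any other $h\in W$, there is a purity test of $h$ and $i$ in $C$ with states $b,b'$. It fails (W1), so $\ell_h$ does not change with $x_i$ on the square.

Thus changing one coordinate within $C$ never changes the conditional odds of $X_i$, and $C$ is pure. □

*Proof of Prop. 5.3.* Let $h$ be the first child of $i$ in $W$, and let $U$ be the set of non-descendants of $i$ in $W$. It suffices to show that $i\to h$ is covered. Reversing it then preserves the hypotheses and removes one child of $i$.

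Let $Q=R\cap\{x_i\in A\}$ be a leaf of $h$, where $A\ne\mathcal X_i$ and $R$ is a box over $U$. Choose a leaf $C$ of the given tree that meets $R$. Apply (A.1) to the law of $X_W$, with $a\in A$ and $b\notin A$. By purity and unique factorization, it is the same monomial throughout $C$.

The factor of $i$ shows that $C$ lies in one leaf $R'$ of $i$. The factor of $h$ is nontrivial, with numerator $\vartheta_{h,Q}(x_h)$. It shows that $C\subseteq R$ and that $C_h$ is a singleton. In particular, $h$ is categorical, because $C$ is admissible.

Let $B$ be $C$ with all constraints outside $U$ dropped, so that $B\subseteq R\cap R'$. Each of the following cases produces a null direction test.

1. If $B\ne R'$, choose $j\in U$ and $a'\in R'_j\setminus C_j$. Test (α) in $B^{-j}$ is null, because $X_i$ has law $\vartheta_{i,R'}$ for both values of $x_j$.
2. If $B\ne R$, choose $j\in U$, $a'\in R_j\setminus C_j$ and $z\in A$. Test (β) of $j$ and $h$ in $B^{-j}\cap\{x_i=z\}$ is null, because $X_h$ has law $\vartheta_{h,Q}$ for both values of $x_j$.
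3. If $A$ contains states $b\ne b'$, test (α) of $h$ and $i$ in $B$ is null, because $X_h$ has law $\vartheta_{h,Q}$ for both values of $x_i$.

Hence $R=B=R'$ and $A$ is a singleton. Since $Q$ is admissible, $i$ is categorical. So the edge is covered. □

*Proof of Thm. 5.1.* Put $W_0=\{1,\dots,d\}$. Let $i_k$ be the smallest removable index in $W_{k-1}$, and let $W_k=W_{k-1}\setminus i_k$. Such an index exists, since a nonempty ancestral set has a member with no child in the set. This sequence depends only on $\mathcal T$.

For each $k$ and each $i\in W_{k-1}$, fix $\mathcal S_{k,i}\sim\mathcal T$ in which $W_{k-1}$ is ancestral. If $i$ is removable, choose it so that $W_{k-1}\setminus i$ is ancestral as well. Consider the at most $d^2$ calls $(W_{k-1},i)$. Each of the following statements fails for some call with probability at most $\delta/3$.

1. If $i$ is removable, every box of its tree in $\mathcal S_{k,i}$ is listed. This follows from Prop. 5.2.
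2. Every purity or direction test of a listed box that is witnessed in $\mathcal S_{k,i}$ has $|\Delta|>\varepsilon$. There are $n^{O(1)}$ such tests, and they are determined by Phase 1. Apply Lemma A.3 with $n_0=Sn$.
3. All these tests are estimated with error below $\varepsilon/2$. This requires $n^{O(1)}$ further observations.

Assume that all three hold. By Lemma A.4, a listed box has all its purity tests declared zero exactly when it is pure. Null tests are declared zero, so by Prop. 5.3 every accepted index is removable.

Conversely, let $i$ be removable. The pure boxes are those inside a leaf of $i$ in $\mathcal S_{k,i}$, so Phase 2 returns exactly these leaves. Their tests (α) satisfy (W1), and their tests (β) satisfy (W2) with $h=i$. So $i$ is accepted.

The algorithm therefore follows the sequence $W_0,W_1,\dots$. Starting from $\mathcal T$, apply Prop. 5.3 to $i_1,i_2,\dots$ in turn. The reversals for $i_k$ take place inside $W_{k-1}$ and leave the partitions of $i_1,\dots,i_{k-1}$ unchanged. After them, the leaves of $i_k$ are the level sets of $P(X_{i_k}\mid X_{W_k})$ for almost all parameters. The same is true in $\mathcal S_{k,i_k}$, so these are the recorded leaves. Hence $\hat{\mathcal T}\sim\mathcal T$.

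The total cost is $n^{O(1)}=e^{O(L)}L^{O(\lceil qD/r\rceil)}$. Since $L^k\le k!\,e^L$ for every $k$, this is $D^{O(D/r)}\Gamma^{O(r)}$. □
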